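# Learning a Cyclically Monotone Map at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclically monotone maps, the gradients of convex functions, extend increasing functions to vector outputs. We study how well such a map on $\mathbb R^d$ can be learned from noisy input–output pairs with no smoothness assumption. We give a linear program, with no tuning parameter and of polynomial size for fixed $d$, that is minimax optimal on *every* design, up to logarithms of the sample size and of the spread of the inputs. For inputs drawn from a distribution of dimension $d-1+\alpha$, we determine the minimax exponent and find a phase transition at $\alpha=(d-1)/(d+1)$. We also show that least squares, known here as Brenier isotonic regression, is suboptimal for $d\ge3$. On uniform inputs its worst-case risk is $n^{-1/d}$ up to logarithms, whereas the optimal rate is $n^{-2/(d+2)}$.

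## 1 Introduction

Gradients of convex functions are common in machine learning. The softmax is one, and so are the choice probabilities of random utility models and optimal transport maps for the quadratic cost. In one dimension they are the increasing functions, and fitting one to data is isotonic regression, a standard way to calibrate a binary classifier. Our goal is a statistical theory of the same task with vector outputs.

A map $T$ is *cyclically monotone* if $\sum_j\langle T(x_j),x_{j+1}-x_j\rangle\le0$ around every finite cycle of points. Equivalently, $T(x)$ is a subgradient at $x$ of a single convex function [17, Theorem 24.8]. Bao, Eshraghi and Wang [3] proposed least squares under this constraint for multiclass calibration and single-index models.

For $d=1$ and bounded $T$, least squares has squared error $O(n^{-2/3})$ wherever the inputs lie [21]. For $d\ge2$, the basic questions have, to our knowledge, been open. How does the best possible risk depend on the inputs? Does least squares attain it? Does any efficient method?

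The difficulty is that $T$ may jump across curved hypersurfaces. The regions on which it is nearly constant can be very thin, and their orientation is unknown. We take these regions from the Bregman divergence of the convex functions involved. We then show that every region on which our estimator errs supports a perturbation that is hard for all estimators.

Our main contributions are:

- An efficient estimator whose worst-case risk is within a factor $O(\log n\cdot\log 2\Delta)$ of the minimax risk on every design of spread $\Delta$.
- The minimax exponent for input distributions of each dimension in $(d-1,d]$. At dimension $d-1$ there is no uniform rate.
- The worst-case rate of least squares on uniform inputs for $d\ge3$, which is slower than minimax by a power of $n$.

The proofs of the theorems are in the appendix.

## 2 Related work

The closest work is [3], which introduces the least squares estimator and approaches it through optimal transport. We know of no risk bound for it. Estimation of transport maps from unpaired data [11, 19] is a different observation model. Regression with scalar outputs that increase in each coordinate [10] is a different function class.

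Two information-theoretic results follow from existing tools. For inputs with bounded density, integration by parts gives $\|\nabla\phi-\nabla\psi\|_2^2\lesssim\|\phi-\psi\|_\infty$ for Lipschitz convex functions. Bronshtein's entropy bound [6] then yields the rate $n^{-2/(d+2)}$ by a search over an exponentially large net, so we do not claim that exponent as new. Also, Neykov [16] expresses the minimax risk over any bounded convex set through its local entropy. That result neither evaluates the entropy of our class nor gives an efficient estimator for it.

In convex regression, where function values are observed, Kur, Gao, Guntuboyina and Sen [12] proved that least squares is suboptimal for $d\ge5$. We borrow their choice of a piecewise affine approximation to a quadratic as the hard instance. Kur and Putterman [13] gave an efficient near-minimax estimator for convex regression with random inputs, using constraints on simplices. Controlling residuals on many sets at once goes back to Nemirovski [15], and was used under shape constraints by Dümbgen [9].

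Our cells are analogues of Macbeath regions, and we cover and count with them in the manner of [1, 2]. Our smoothing is the log-Laplace transform behind the entropic barrier [7]. Related estimates bound the near-singular set of a convex function [8] and the covering numbers arising in multiclass omniprediction [22].

## 3 Problem Formulation and Approach

Fix $d\ge2$, the domain $\Omega=[0,1]^d$, and a convex body $V\subset\mathbb R^d$ of outputs. We translate and scale the outputs so that $V$ contains the Euclidean ball $B(0,2)$.

Let $\mathcal F$ be the set of convex functions $\mathbb R^d\to\mathbb R$ with all subgradients in $V$. Let $\mathcal T$ be the set of Borel maps $T:\Omega\to V$ for which some $\phi\in\mathcal F$ has $T(x)\in\partial\phi(x)$ for all $x$. These are the cyclically monotone Borel maps into $V$.

We write $|\cdot|$ for Euclidean norm, volume or cardinality. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $V$. In Theorems 2 and 3 they may also depend on the parameters $\sigma,\alpha,\Lambda$ introduced below.

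### 3.1 Noise Models and Risks

We observe $n\ge2$ pairs $(x_i,y_i)$, where $y_i=T(x_i)+\xi_i$ and $T\in\mathcal T$. Given the inputs, the responses are independent and follow one of two models.

- In the *Gaussian model*, $\xi_i\sim N(0,\sigma^2I)$.
- In the *label model*, $V$ is a simplex representing the distributions on $d+1$ classes, and $y_i$ is a random vertex with mean $T(x_i)$. Here we put $\sigma=1$.

For a fixed design $X=(x_1,\dots,x_n)$ of distinct points, the minimax risk is
$$R^*(X)=\inf_{\tilde T}\sup_{T\in\mathcal T}\mathbb E\,\frac1n\sum_i|\tilde T(x_i)-T(x_i)|^2 .$$
The *spread* $\Delta$ of $X$ is its diameter divided by its smallest interpoint distance. For inputs drawn i.i.d. from $\mu$, the risk is $\mathbb E\int|\tilde T-T|^2d\mu$.

### 3.2 Max-affine interpolation

Cyclic monotonicity on a sample is described by linear inequalities.

**Lemma 1** ([5, §6.5.5]). *Vectors $\theta_1,\dots,\theta_n\in V$ are the values at $x_1,\dots,x_n$ of a map in $\mathcal T$ if and only if some reals $u_i$ satisfy*
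$$u_j\ge u_i+\langle\theta_i,x_j-x_i\rangle\quad\text{for all }i,j.\tag{1}$$

*Proof.* Given $\phi$, take $u_i=\phi(x_i)$. Given (1), the function $\psi(x)=\max_i\{u_i+\langle\theta_i,x-x_i\rangle\}$ is in $\mathcal F$, and its $i$th piece is active at $x_i$. ∎

As in Siahkamari et al. [18], we use (1) to optimize an objective that depends on the subgradients, and we predict with the max-affine extension.

### 3.3 Regression Algorithm

Let $\mathcal S$ consist of the nonempty sets $\{i:x_i\in Q\}$, where $Q$ is an intersection of $2d$ closed halfspaces. It has $n^{O(d^2)}$ members, which can be listed in polynomial time for fixed $d$. We solve
$$\min_{u\in\mathbb R^n,\ \theta\in V^n}\ \max_{S\in\mathcal S}\ \frac1{\sqrt{|S|}}\Big\|\sum_{i\in S}(y_i-\theta_i)\Big\|_\infty\quad\text{subject to (1)}.\tag{2}$$
This is a linear program when $V$ is a polytope, and a convex program in general. The estimate $\hat T(x)$ is the slope of an active piece of $\psi$ at $x$, with $\hat T(x_i)=\theta_i$. In particular, $\hat T$ is itself cyclically monotone.

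### 3.4 Analysis

We first compare (2) with the best estimator for the given design. We then compute rates for random inputs, and finally analyze least squares.

**Optimality on Every Design.** The first result needs no regularity of the inputs.

**Theorem 1.** *In either noise model, for every design $X$ of spread $\Delta$,*
$$\sup_{T\in\mathcal T}\mathbb E\,\frac1n\sum_i|\hat T(x_i)-T(x_i)|^2\ \lesssim\ \log n\cdot\log(2\Delta)\cdot R^*(X).$$

**Minimax Rates.** We measure the dimension of a distribution $\mu$ on $\Omega$ by the condition
$$\mu(B(x,s))\le\Lambda s^{d-1+\alpha}\quad\text{for all }x\text{ and all }s>0.\tag{3}$$
Bounded densities correspond to $\alpha=1$. Put
$$\rho=\min\Big\{\frac{2\alpha}{2\alpha+d-1},\ \frac{4\alpha}{(d+5)\alpha+d-1}\Big\}.$$

**Theorem 2.** *In either noise model, the following hold.*

1. *If $\mu$ satisfies (3) with $0<\alpha\le1$, then $\hat T$ has risk $\lesssim(\log n/n)^{\rho}$ for every $T\in\mathcal T$, with one more factor $\log n$ when $\alpha=(d-1)/(d+1)$. The same bound holds for the expected in-sample error.*
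2. *For each $\alpha\in[0,1]$ there is a $\mu$ satisfying (3) for some $\Lambda$, under which every estimator has worst-case risk $\gtrsim n^{-\rho}$, even if it knows $\mu$. For $\alpha=1$, this $\mu$ is uniform.*

**Least Squares.** Let $\hat T_{\rm LS}$ be any minimizer of $\sum_i|y_i-T'(x_i)|^2$ over $T'\in\mathcal T$.

**Theorem 3.** *Let $d\ge3$, let $\mu$ be uniform on $\Omega$, and let the noise be Gaussian. For all large $n$,*
$$n^{-1/d}(\log n)^{-24}\ \lesssim\ \sup_{T\in\mathcal T}\mathbb E\int|\hat T_{\rm LS}-T|^2d\mu\ \lesssim\ n^{-1/d}(\log n)^{3/2}.$$

**Discussion of Theorem 1.** For a sample from a distribution satisfying (3), $\Delta\le n^{O(1)}$ with high probability, so the factor lost is $O(\log^2n)$.

The benchmark $R^*(X)$ depends strongly on the design. A regular lattice has $n^{1-1/d}$ points on one hyperplane. If $\phi$ is the distance to that hyperplane, the normal components of $T$ at these points can be chosen independently in $[-1,1]$. For constant $\sigma$ this gives $R^*(X)\gtrsim n^{-1/d}$. For $d\ge3$, a lattice is therefore polynomially harder than a uniform random sample.

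**Discussion of Theorem 2.** For $\alpha>(d-1)/(d+1)$, the hardest maps vary slightly on all of the support. For smaller $\alpha$, they concentrate their variation in one thin layer. The estimator adapts to both cases without knowing $\alpha$, $\Lambda$ or $\sigma$.

## 4 Conclusions

One linear program learns cyclically monotone maps at nearly the minimax risk of the design it is given, and least squares does not. Three limitations remain. We have not determined the logarithmic factors, including whether the dependence on $\Delta$ is needed. The constants grow rapidly with $d$. The program has $n^{O(d^2)}$ constraints, so it is efficient only in fixed dimension.

## Appendix

The appendix contains:

- Standard probabilistic tools (A1)
- Cells adapted to a convex function (A2)
- The proof of Theorem 1 (A3)
- The proof of Theorem 2 (A4)
- The proof of Theorem 3 (A5)

Throughout, $L=\log n$, $k=(d-1)/2$, and $m(Q)$ is the number of inputs in $Q$.

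### A1 Probabilistic tools

**Noise sums.** Boolean combinations of $O(1)$ halfspaces cut out $n^{O(1)}$ nonempty subsets $S$ of the sample. The noise is sub-Gaussian, so a union bound gives
$$\max_S\frac1{|S|}\Big|\sum_{i\in S}\xi_i\Big|^2\lesssim\sigma^2L,\tag{4}$$
both in expectation and with probability at least $1-1/n$.

**Relative deviations** [4, Theorem 5.1]. For i.i.d. inputs, with probability at least $1-1/n$, every intersection $Q$ of $2d$ halfspaces satisfies
$$n\mu(Q)\lesssim m(Q)+L,\qquad m(Q)\lesssim n\mu(Q)+L.\tag{5}$$

**Assouad's lemma** [20, §2.7]. Consider maps indexed by sign vectors, where the $j$th sign changes the map only on the $j$th of a family of disjoint regions. Suppose that flipping it changes the map by $D_j$ in the norm whose square is the loss, and changes the law of the data by $O(1)$ in KL divergence. Then every estimator has risk $\gtrsim\sum_jD_j^2$ on one of these maps.

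We apply this to maps with values in $V^\circ=V/2+B(0,1/2)$, a compact subset of the interior of $V$. In both models, the laws of one response with means $\theta,\theta'\in V^\circ$ have KL divergence $\lesssim|\theta-\theta'|^2/\sigma^2$. For labels, this follows from the $\chi^2$ bound, since class probabilities are bounded below on $V^\circ$.

### A2 Cells adapted to a convex function

For a convex function $f$ with conjugate $f^*$, the $\delta$-subdifferential is
$$\partial_\delta f(x)=\{g:\ f^*(g)+f(x)-\langle g,x\rangle\le\delta\}.$$
If $g\in\partial f(x')$, the expression being bounded is the Bregman divergence $f(x)-f(x')-\langle g,x-x'\rangle$.

Fix $\phi,\psi\in\mathcal F$ and put $w=\phi+\psi+q$, where $q(x)=\sqrt{1+|x|^2}$. Let
$$G_x(g)=w^*(g)+w(x)-\langle g,x\rangle,\qquad P(x,\delta)=\partial_\delta w(x)=\{G_x\le\delta\}.$$
The function $G_x$ is convex and nonnegative, vanishes exactly on $\partial w(x)$, and is infinite outside $3V$. Define
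$$a(x,\delta)=\operatorname{diam}P(x,\delta),\qquad \|h\|_{x,\delta}=\frac1\delta\max_{g,g'\in P(x,\delta)}\langle g-g',h\rangle .$$
Thus $\max_{|h|=1}\|h\|_{x,\delta}=a(x,\delta)/\delta$. By convexity of $G_x$, for $g_0\in\partial w(x)$ and $s\ge1$,
$$P(x,\delta)\subset P(x,s\delta)\subset g_0+s\,(P(x,\delta)-g_0).\tag{6}$$

The set $P(x,\delta)$ contains a translate of each of $\partial_\delta\phi(x)$, $\partial_\delta\psi(x)$ and $\partial_\delta q(x)$: add exact subgradients of the other two summands. Since $q^*(g)=-\sqrt{1-|g|^2}$ is smooth on the open unit ball, $\partial_\delta q(x)$ has nonempty interior, so $\|\cdot\|_{x,\delta}$ is a norm. For $x\in\Omega$ and $\delta\le1$, this set contains a ball of radius $\gtrsim\sqrt\delta$. Hence, for such $x$ and $\delta$,
$$\|h\|_{x,\delta}\gtrsim|h|/\sqrt\delta .\tag{7}$$
In particular, we can fix a constant $\kappa\in(0,1/8]$ with $a(x,1)\ge\kappa\operatorname{diam}V$ on $\Omega$.

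**Lemma 2.** *If $\|x'-x\|_{x,\delta}\le1/10$, then*
$$\partial w(x')\subset P(x,\delta/2)\subset P(x',\delta)\subset P(x,2\delta).$$
*Consequently $\|\cdot\|_{x',\delta}$ and $a(x',\delta)$ are within a factor $2$ of $\|\cdot\|_{x,\delta}$ and $a(x,\delta)$.*

*Proof.* Take $g_0\in\partial w(x)$. By (6),
$$|\langle g-g_0,x'-x\rangle|\le\tfrac1{10}\max\{\delta,G_x(g)\}.$$
We have $G_{x'}(g)=G_x(g)-\langle g-g_0,x'-x\rangle+b$, where $b=G_{x'}(g_0)\ge0$. Since $\min G_{x'}=0$, the display gives $b\le\delta/10$. Therefore
$$G_x-\tfrac1{10}\max\{\delta,G_x\}\ \le\ G_{x'}\ \le\ G_x+\tfrac1{10}\max\{\delta,G_x\}+\tfrac\delta{10}.$$
This gives the three inclusions, and (6) gives the last statement. ∎

Although $w$ may have flat pieces and kinks, these norms are equivalent to the Hessian norms of a single smooth convex function.

**Lemma 3.** *For each $\delta>0$ there is a smooth convex $F:\mathbb R^d\to\mathbb R$ with $\nabla F\in3V$ and*
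$$h^\top\nabla^2F(x)h\asymp\delta\|h\|_{x,\delta}^2\quad\text{for all }x,h.$$

*Proof.* Let
$$F(x)=\delta\log\int\exp\big((\langle g,x\rangle-w^*(g))/\delta\big)\,dg .$$
Then $\nabla F(x)$ and $\delta\nabla^2F(x)$ are the mean and covariance of the density $\pi\propto e^{-G_x/\delta}$, which is supported in $3V$. Write $P=P(x,\delta)$ and $b=\delta\|h\|_{x,\delta}$. We must show that $\operatorname{Var}_\pi\langle g,h\rangle\asymp b^2$.

For an integer $s\ge1$, consider the shell $\{(s-1)\delta\le G_x\le s\delta\}$. By (6), its volume is at most $s^d|P|$, and $|\langle g-g_0,h\rangle|\le sb$ on it. Also $e^{-G_x/\delta}\le e^{1-s}$ there, while $e^{-G_x/\delta}\ge1/e$ on $P$. Summing over $s$ shows that the normalizing constant of $\pi$ is $\asymp|P|$ and that the variance is $\lesssim b^2$.

For the lower bound, shrink $P$ by the factor $1/4$ toward a maximizer of $\langle\cdot,h\rangle$, and separately toward a minimizer. Each copy has $\pi$-mass $\gtrsim1$, and the values of $\langle\cdot,h\rangle$ on the two copies differ by at least $b/2$. ∎

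**Cells.** By Auerbach's lemma, every norm on $\mathbb R^d$ has a basis of unit vectors whose dual functionals have norm one. So for $z\in\Omega$ and $\delta\le1$ there is a matrix $M_z$ with
$$\tfrac1{10d}\|v\|_\infty\le\|M_zv\|_{z,\delta}\le\tfrac1{10}\|v\|_\infty .$$
The *cell* and *half-cell* at scale $\delta$ are
$$Q_z=z+M_z[-1,1]^d,\qquad Q'_z=z+M_z[-\tfrac12,\tfrac12]^d .$$
We write $a_z=a(z,\delta)$. By (7), cells have diameter $\lesssim\sqrt\delta$.

For $x,x'\in Q_z$, Lemma 2 gives $\partial w(x')\subset P(z,\delta/2)\subset P(x,\delta)$. The Bregman divergence of $w$ is the sum of the nonnegative divergences of its summands. Hence
$$\partial f(x')\subset\partial_\delta f(x)\qquad\text{for }f\in\{\phi,\psi\}\text{ and }x,x'\in Q_z.\tag{8}$$
Taking $x=z$ shows that the subgradients of $\phi$ vary by at most $a_z$ over $Q_z$, and so do those of $\psi$.

**Lemma 4.** *For every $A\subset\Omega$ and $\delta\le1$ there is a finite $Z\subset A$ whose half-cells cover $A$, such that each cell meets $O(1)$ others and*
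$$\sum_{z\in Z}a_z^2|Q_z|\lesssim\delta,\qquad |Z|\lesssim\delta^{-d/2},\qquad \sum_{z\in Z}a_z\lesssim\delta^{-k}.$$

*Proof.* Choose a maximal $Z\subset A$ for which the small balls $\{x:\|x-z\|_{z,\delta}\le1/(100d)\}$ are disjoint. It is finite, since each small ball contains a Euclidean ball of radius $\gtrsim\delta$.

The small ball of any $x\in A$ meets that of some $z\in Z$. By Lemma 2 their norms are within a factor $4$. So $\|x-z\|_{z,\delta}\le5/(100d)$, which gives $x\in Q'_z$.

If $Q_{z'}$ meets $Q_z$, their norms are again within a factor $4$, and $\|z'-z\|_{z,\delta}\le1/2$. Comparing volumes of the disjoint small balls leaves $O(1)$ choices for $z'$.

On $Q_z$, Lemmas 2 and 3 give
$$\operatorname{tr}\nabla^2F\asymp a_z^2/\delta,\qquad \det\nabla^2F\asymp\delta^d/|Q_z|^2 .$$
All cells lie in a ball of radius $O(1)$. The integral of $\operatorname{tr}\nabla^2F$ over this ball is $O(1)$ by the divergence theorem. The integral of $\det\nabla^2F$ is at most $|3V|$, because $\nabla F$ is injective. Bounded overlap now gives
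$$\sum_za_z^2|Q_z|\lesssim\delta,\qquad\sum_z|Q_z|\lesssim1,\qquad\sum_z|Q_z|^{-1}\lesssim\delta^{-d}.$$
Apply Cauchy–Schwarz to the third sum together with each of the first two. ∎

### A3 Optimality on every design

We first turn any family of disjoint cells into a lower bound.

**Lemma 5.** *For any $\phi,\psi\in\mathcal F$, any $\delta\le1$, and any pairwise disjoint cells at scale $\delta$ centered at design points,*
$$nR^*(X)\gtrsim\sum_z\min\{a_z^2\,m(Q'_z),\ \sigma^2\}.$$

*Proof.* Let $v_z$ be the difference of two points of $P(z,\delta)$ at distance $a_z$. Then $|\langle v_z,h\rangle|\le\delta\|h\|_{z,\delta}$. Fix a smooth $\chi$ that is supported in $(-1,1)^d$ and equals $1$ near $[-\frac12,\frac12]^d$, and put
$$b_z(x)=\langle v_z,x-z\rangle\,\chi\big(M_z^{-1}(x-z)\big).$$
This function is supported inside $Q_z$, and $\nabla b_z=v_z$ on $Q'_z$. By the product rule,
$$|\nabla b_z|\lesssim a_z\lesssim1,\qquad|h^\top\nabla^2b_z\,h|\lesssim\delta\|h\|_{z,\delta}^2 .$$
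By Lemmas 2 and 3, there is therefore a constant $c>0$ such that $F/6+\sum_z\beta_zb_z$ is convex, with gradient in $V^\circ$, whenever all $|\beta_z|\le c$.

Let $N_z^2=\sum_i|\nabla b_z(x_i)|^2\ge a_z^2m(Q'_z)$, and take $\beta_z=\pm c\min\{1,\sigma/N_z\}$. Flipping one sign changes the vector of means by $2c\min\{N_z,\sigma\}$ in Euclidean norm. It changes the law of the data by $O(1)$ in KL divergence. Assouad's lemma gives the claim. ∎

In the rest of A3 and in the upper bound of A4, $\phi$ and $\psi$ are the potentials of $T$ and $\hat T$. Let $e(x)=|\hat T(x)-T(x)|$ and
$$\zeta=2\sqrt d\,\max_{S\in\mathcal S}|S|^{-1/2}\Big\|\sum_{i\in S}\xi_i\Big\|_\infty .$$
The truth is feasible in (2), so
$$\Big|\sum_{i\in S}(\hat T-T)(x_i)\Big|\le\zeta\sqrt{|S|}\qquad\text{for all }S\in\mathcal S.\tag{9}$$
Every cell is an intersection of $2d$ halfspaces, so (9) applies to it even though it depends on the data. On $Q_z$, the difference $\hat T-T$ varies by at most $2a_z$. Thus, when $m(Q_z)\ge1$,
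$$e(z)\le2a_z+\zeta/\sqrt{m(Q_z)}.\tag{10}$$

**Proof of Theorem 1.** Translating and dilating the design does not change the problem, so assume its diameter is $1$. Use dyadic scales from $1$ down to some $\delta_{\min}\asymp\Delta^{-2}$ at which all cells have diameter below $1/\Delta$. There are $O(\log2\Delta)$ scales.

Assign to each $x_i$ the smallest scale with $a(x_i,\delta)\ge\kappa e(x_i)$. The scale $1$ qualifies by the choice of $\kappa$. Fix $\delta$, let $A$ be the set of points assigned to it, and take $Z$ from Lemma 4. For $z\in Z$, put
$$E_z=\sum_{x_i\in A\cap Q'_z}e(x_i)^2 .$$
Each term has $e(x_i)\le a(x_i,\delta)/\kappa\le2a_z/\kappa$. So $E_z\lesssim a_z^2m(Q'_z)$.

We also have $E_z\lesssim\zeta^2$. If $\delta=\delta_{\min}$, the cell contains only the input $z$, and (9) gives $e(z)\le\zeta$. Otherwise, (6) and the minimality of $\delta$ give
$$a_z\le2a(z,\delta/2)<e(z)/4 .$$
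Then (10) yields $a_z^2m(Q_z)\le\zeta^2/4$.

Combining the two bounds,
$$E_z\lesssim(1+\zeta^2/\sigma^2)\min\{a_z^2m(Q'_z),\sigma^2\}.$$
Each cell meets $O(1)$ others, so the cells split into $O(1)$ pairwise disjoint families. Lemma 5, applied to each family, gives
$$\sum_{x_i\in A}e(x_i)^2\lesssim(1+\zeta^2/\sigma^2)\,nR^*(X).$$
This holds for every realization of the noise. Sum over the scales and use $\mathbb E\zeta^2\lesssim\sigma^2L$ from (4). ∎

### A4 Minimax rates

**Proof of Theorem 2, upper bound.** The loss is bounded, so at a cost of $O(1/n)$ we may assume (4) and (5). Put $\eta=L/n$. We claim that, for $0<t\le\operatorname{diam}V$ and dyadic $\delta_0\le1$,
$$\mu\{e\ge t\}\lesssim\eta\,\delta_0^{-k}t^{-3}+\delta_0^{\alpha}t^{-1-\alpha}.\tag{11}$$

Assign to each $x$ with $e(x)\ge t$ the smallest dyadic $\delta\in[\delta_0,1]$ with $a(x,\delta)\ge\kappa t$. Cover the points assigned to $\delta$ using Lemma 4. All centers have $a_z\ge\kappa t$, so there are $\lesssim\delta^{-k}/t$ cells.

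If $\delta>\delta_0$, minimality gives $a_z\le t/4$. Then (10) gives $m(Q_z)\lesssim L/t^2$, and (5) gives $\mu(Q_z)\lesssim\eta/t^2$. The sum over $\delta>\delta_0$ is geometric and yields the first term of (11).

If $\delta=\delta_0$, the cell $Q_z$ contains the Euclidean ball about $z$ of radius $s=\delta_0/(10d\,a_z)$. A packing argument in the doubled cell shows that $O(|Q_z|/s^d)$ balls of radius $s$ cover $Q_z$. By (3) and $a_z\ge\kappa t$,
$$\mu(Q_z)\lesssim|Q_z|\,s^{\alpha-1}\lesssim a_z^2|Q_z|\,\delta_0^{\alpha-1}t^{-1-\alpha}.$$
Summing with Lemma 4 yields the second term of (11).

The bound (11) also holds for the empirical measure. Indeed, (5) adds $O(\eta)$ for each cell at scale $\delta_0$, and the first term absorbs this. What follows therefore applies to both losses.

For $t\ge\sqrt\eta$, choose $\delta_0^{k+\alpha}\asymp\eta t^{\alpha-2}$, which is at most $1$. Then
$$t^2\mu\{e\ge t\}\lesssim\eta^{\alpha/(k+\alpha)}t^\gamma,\qquad\gamma=\frac{k-(k+1)\alpha}{k+\alpha}.$$
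For any $t_0\in[\sqrt\eta,1]$, it follows that
$$\int e^2d\mu\lesssim t_0^2+\eta^{\alpha/(k+\alpha)}\int_{t_0}^{\operatorname{diam}V}t^{\gamma-1}dt .$$
If $\gamma\ge0$, take $t_0=\sqrt\eta$. The bound is $\eta^{\alpha/(k+\alpha)}$, with an extra factor $L$ when $\gamma=0$. If $\gamma<0$, take $t_0^{2-\gamma}=\eta^{\alpha/(k+\alpha)}$. The bound is then $\eta^{2\alpha/(k+(k+3)\alpha)}$. These are the two exponents in $\rho$, and $\gamma$ changes sign at $\alpha=(d-1)/(d+1)$. ∎

**Proof of Theorem 2, lower bound.** First let $\alpha>0$. Let $\nu$ be the self-similar measure obtained from $[0,1]$ by repeatedly keeping the two end subintervals of relative length $2^{-1/\alpha}$, with equal masses. For $\alpha=1$ it is Lebesgue measure. At level $j$ there are $2^j$ intervals, each of length $\ell=2^{-j/\alpha}$ and mass $\ell^\alpha$. The product $\mu$ of $\nu$ with Lebesgue measure on $[0,1]^{d-1}$ satisfies (3).

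Select $J$ of the level-$j$ intervals, and put $a=1/J$ and $\delta=a\ell$. Let $f$ be a $C^1$ function with $f'(0)=0$, with $f''=a/\ell$ on the selected intervals and $f''=0$ elsewhere. Then $0\le f'\le1$. Writing $x=(x^{(1)},\bar x)$, set
$$\phi_0(x)=f(x^{(1)})+|\bar x|^2/2 .$$

Above the selected intervals, place $\asymp J\delta^{-k}$ boxes with disjoint interiors and side lengths $\ell,\sqrt\delta,\dots,\sqrt\delta$. Each has mass $\ell^\alpha\delta^k$. Let $D$ be the diagonal matrix of these side lengths. On each box, $\nabla^2\phi_0=\delta D^{-2}$.

Fix a smooth $b$ supported in $(0,1)^d$ with $\int(\partial_1b)^2d\mu>0$. On the box with lower corner $z$, add $\pm c\,\delta\,b(D^{-1}(x-z))$ to $\phi_0$. For a small constant $c$, every choice of signs gives a convex function. After multiplication by a small constant, its gradient on $\Omega$ lies in $V^\circ$ and belongs to $\mathcal T$.

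Since $\ell\le a$, we have $\sqrt\delta\le a$. By self-similarity, flipping one sign changes the gradient by $\asymp a^2\ell^\alpha\delta^k$ in squared $L^2(\mu)$ norm. Assouad's lemma therefore gives risk $\gtrsim a\ell^\alpha$, provided that $na^2\ell^\alpha\delta^k\lesssim1$. We make two choices.

- With $J=1$ and $\ell^{k+\alpha}\asymp1/n$, the risk is $\gtrsim n^{-\alpha/(k+\alpha)}$.
- With $J=2^j$, so that $a=\ell^\alpha$, and $\ell^{k+(k+3)\alpha}\asymp1/n$, the risk is $\gtrsim n^{-2\alpha/(k+(k+3)\alpha)}$.

The larger of these is $n^{-\rho}$.

For $\alpha=0$, let $\nu$ be the point mass at $1/2$, and use one interval of length $\ell=n^{-1/k}$ centered there. The same construction gives risk $\gtrsim1$. ∎

### A5 Least squares

Here $d\ge3$, $\mu$ is uniform, and $r=n^{-1/d}$. Define
$$W(\psi,\delta)=\int_\Omega\operatorname{diam}\partial_\delta\psi(x)\,dx .$$
The next lemma shows that a fit can correlate strongly with the noise only if $W$ is large.

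**Lemma 6.** *Assume (4) and (5). For all $\psi\in\mathcal F$, all $g_i\in\partial\psi(x_i)$, and all dyadic $\delta_0\le1$,*
$$\Big|\sum_i\langle\xi_i,g_i\rangle\Big|\lesssim\sqrt{nL}\,\delta_0^{1/2-d/4}+L^{3/2}\delta_0^{-k}+n\sqrt L\,W(\psi,\delta_0).$$

*Proof.* Apply A2 with $\phi=0$. At each dyadic $\delta\in[\delta_0,1]$, cover $\Omega$ using Lemma 4 and order the cells. Let $z_\delta(x)$ be the center of the first cell containing $x$. Let $p_\delta(x)$ be a fixed subgradient of $\psi$ at that center. We expand
$$g_i=p_1(x_i)+\sum_{\delta_0\le\delta<1}(p_\delta-p_{2\delta})(x_i)+\big(g_i-p_{\delta_0}(x_i)\big).$$

There are $O(1)$ cells at scale $1$, so the first term contributes $O(\sqrt{nL})$ by (4).

For the middle terms, compare $p_\delta(x)$ and $p_{2\delta}(x)$ with a subgradient at $x$. By (6), (8) and Lemma 2, they differ by $\lesssim a_z$, where $z=z_\delta(x)$. Intersecting cells at scales $\delta$ and $2\delta$ have norms within a factor $8$. The volume argument of Lemma 4 then shows that $Q_z$ meets $O(1)$ cells at scale $2\delta$.

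Hence $\{x:z_\delta(x)=z\}$ splits into $O(1)$ pieces on which $p_\delta-p_{2\delta}$ is constant, each a Boolean combination of $O(1)$ halfspaces. By (4), (5), Cauchy–Schwarz and Lemma 4, scale $\delta$ contributes
$$\lesssim\sqrt L\sum_za_z\big(\sqrt{n|Q_z|}+\sqrt L\big)\lesssim\sqrt{nL}\,\delta^{1/2-d/4}+L\delta^{-k}.$$
Both exponents of $\delta$ are negative, so the sum over scales is dominated by $\delta_0$.

For the last term, (4) gives $|\xi_i|\lesssim\sqrt L$. Let $o_z$ be the diameter of the set of subgradients of $\psi$ on a cell $Q_z$ at scale $\delta_0$. By (8), $o_z\le a_z$, and $o_z\le\operatorname{diam}\partial_{\delta_0}\psi(x)$ for every $x\in Q_z$. By (5) and bounded overlap, the contribution is
$$\lesssim\sqrt L\sum_zo_z\big(n|Q_z\cap\Omega|+L\big)\lesssim n\sqrt L\,W(\psi,\delta_0)+L^{3/2}\delta_0^{-k}.\qquad∎$$

To estimate $W$, let $f$ be the restriction of $\psi$ to a line in the $j$th coordinate direction. The measure $f''$ has total mass $O(1)$. Let $x$ be the point of this line with coordinate $\tau$. Each $g\in\partial_\delta\psi(x)$ satisfies $f(\tau\pm s)\ge f(\tau)\pm sg^{(j)}-\delta$. So for every $s>0$, the width of $\partial_\delta\psi(x)$ in direction $j$ is at most
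$$f''\big((\tau-s,\tau+s)\big)+2\delta/s.\tag{12}$$
The diameter is at most the sum of the $d$ coordinate widths. Integrating (12) with $s=\sqrt\delta$ gives $W(\psi,\delta)\lesssim\sqrt\delta$.

From now on, $\psi$ is the potential of $\hat T_{\rm LS}$ and $e=|\hat T_{\rm LS}-T|$.

**Proof of Theorem 3, upper bound.** Assume (4) and (5). Optimality gives
$$\sum_ie(x_i)^2\le2\sum_i\langle\xi_i,(\hat T_{\rm LS}-T)(x_i)\rangle .$$
Apply Lemma 6 to both maps with $\delta_0\asymp r^2$. This gives $\frac1n\sum_ie(x_i)^2\lesssim L^{3/2}r$.

Now cover $\Omega$ by cells for the two potentials at a scale $\delta\asymp r$. On a cell, $e$ is bounded and varies by at most $2a_z$. So (5) gives
$$\int_{Q_z}e^2d\mu\lesssim a_z^2|Q_z|+\frac1n\sum_{x_i\in Q_z}e(x_i)^2+\frac Ln .$$
By Lemma 4, the sum over cells is $\lesssim r+L^{3/2}r+L/\sqrt n\lesssim L^{3/2}r$. ∎

**Proof of Theorem 3, lower bound.** Choose $H$ such that $1/H$ is an integer and $H^2\asymp r/L$. Let the truth be the staircase
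$$T(x)^{(j)}=d^{-1/2}H\lfloor x^{(j)}/H\rfloor .$$
It is a subgradient map of a separable convex function and takes values in $B(0,1)$.

*Step 1: the fit correlates with the noise.* Let $I$ index the inputs at distance more than $r$ from all others. Then $\mathbb E|I|\gtrsim n$. Since $|I|\le n$, we have $|I|\gtrsim n$ with probability $\gtrsim1$.

Fix a smooth $b$ supported in the open ball of radius $1/2$, with $\nabla b(0)=(1,0,\dots,0)$. For a small constant $c$, the function
$$\frac{|x|^2}{2\sqrt d}+c\,r^2\sum_{i\in I}\operatorname{sign}(\xi_i^{(1)})\,b\Big(\frac{x-x_i}r\Big)$$
is convex, because the bumps have disjoint supports. Its gradient $T'$ belongs to $\mathcal T$, and $|T'-T|\lesssim H$. Comparing the squared errors of $\hat T_{\rm LS}$ and $T'$ gives
$$\sum_i\langle\xi_i,\hat T_{\rm LS}(x_i)\rangle\ \ge\ cr\sum_{i\in I}|\xi_i^{(1)}|+d^{-1/2}\sum_i\langle\xi_i,x_i\rangle-O(nH^2).$$
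With probability $1-o(1)$, the middle term is $O(\sqrt{nL})=o(nr)$. Also $nH^2=o(nr)$. So with probability $\gtrsim1$, the left side is $\gtrsim nr$ and both (4) and (5) hold. We work on this event.

Apply Lemma 6 at a scale $\delta\asymp L^4r^2$. Since $d\ge3$, its first two terms are $O(nr/\sqrt L)$. Therefore
$$W(\psi,\delta)\gtrsim r/\sqrt L\asymp L^{-5/2}\sqrt\delta.\tag{13}$$

*Step 2: a map close to the staircase has small $W$.* Put $\varepsilon=\int_\Omega e\,dx$ and $\omega=L^{-6}$. Let $N_\omega$ be the set of points of $[0,1]$ within $\omega H$ of a multiple of $H$. Consider a line through $\Omega$ in direction $j$, with $f$ as in (12).

On $N_{2\omega}$, which has length $4\omega$, use $s=\sqrt{\omega\delta}$. The integral of (12) over this set is $\lesssim\sqrt{\omega\delta}$.

On the rest of $[0,1]$, use $s=\sqrt{\delta/\omega}$, which is at most $\omega H$ for large $n$. The integral there is
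$$\lesssim\sqrt{\delta/\omega}\ f''\big([0,1]\setminus N_\omega\big)+\sqrt{\omega\delta}.$$

Between consecutive multiples of $H$, the coordinate $T^{(j)}$ is constant and $f'$ is nondecreasing. The increase of $f'$ over the inner part of such an interval is at most the difference of its averages over the two end strips of length $\omega H$. Hence
$$f''\big([0,1]\setminus N_\omega\big)\le\frac1{\omega H}\int_0^1|f'-T^{(j)}|\,d\tau .$$
Almost everywhere on the line, $f'=\hat T_{\rm LS}^{(j)}$. Integrating over lines and summing over $j$ gives
$$W(\psi,\delta)\lesssim\sqrt\delta\,\big(L^{-3}+L^9\varepsilon/H\big).$$

Together with (13), this forces $\varepsilon\gtrsim HL^{-23/2}$ for large $n$. Thus $\int e^2d\mu\ge\varepsilon^2\gtrsim rL^{-24}$ with probability $\gtrsim1$. ∎
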